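# Stability of the proximal point method under step-dependent perturbations: a renorming theorem in reflexive spaces

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the proximal point method $y_k\in\lambda(x_{k+1}-x_k)+T(x_{k+1})$, where $T$ has locally closed graph and the parameter $y_k$ may change at every step. We call the method stable near a solution if its iterates can be selected, without knowledge of future data, so that they vary in a Lipschitz way with the starting point and the parameters. In a reflexive Banach space, we prove that this happens if and only if the resolvent is a local set-valued contraction for an equivalent, possibly asymmetric, norm. The Gauss-type method for that norm then converges locally at a linear rate, uniformly in the parameter. The equivalence fails in every nonreflexive space. If the space is reflexive, the subproblems are always solvable, and one Lipschitz estimate holds for all sequences of iterates and arbitrarily large $\lambda$, then $T$ is strongly accretive for an equivalent norm. Step-dependent parameters are essential. In particular, we construct a mapping on $\mathbb R^{11}$ whose resolvent products are uniformly Lipschitz but whose exponential formula diverges.

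**Keywords:** set-valued mappings; metric regularity; Gauss-type proximal point method; accretive mappings; renorming; reflexivity

**AMS Mathematics Subject Classifications:** 47J25; 49J53; 47H06; 46B10; 65K10

## 1. Introduction

Let $X$ be a real Banach space and $T:X\rightrightarrows X$ a set-valued mapping. This article concerns the problem

$$\text{find }x\in X\text{ such that }y\in T(x),\tag{1.1}$$

and the proximal point method

$$y_k\in\lambda(x_{k+1}-x_k)+T(x_{k+1}),\qquad k=0,1,2,\dots,\tag{1.2}$$

where $\lambda>0$. The classical method has $y_k=y$ for all $k$. A step-dependent parameter accounts for noisy data, a moving right-hand side, or inexact solution of the subproblems.

The classical theory (Rockafellar, 1976) assumes that $T$ is maximal monotone on a Hilbert space. If $T$ is strongly monotone, or strongly accretive on a Banach space, any two sequences generated by (1.2) satisfy

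$$\|x_k'-x_k\|\le M\|x_0'-x_0\|+L\max_{j<k}\|y_j'-y_j\|,\tag{1.3}$$

with $M$ and $L$ independent of $k$ and $\lambda$.

Much work has gone into removing monotonicity. Pennanen (2002) proved local convergence for small $\lambda$ when $T^{-1}$ has a Lipschitz localization. Aragón Artacho, Dontchev and Geoffroy (2007) assumed only metric regularity. Aragón Artacho and Geoffroy (2007) obtained uniformity in $y$. Aragón Artacho and Gaydu (2012) showed, for small proximal terms, that regularity passes between $T$ and the mapping that assigns convergent sequences to the data.

Rashid, Wang and Li (2013) introduced the Gauss-type method, which takes a nearly shortest proximal step. Rashid (2018), our starting point, studied its stability with respect to a constant parameter. More recent results use cohypomonotonicity, weak Minty conditions or related assumptions (Evens, Pas, Latafat, & Patrinos, 2023; Alacaoglu, Kim, & Wright, 2024; Brito, Lara, & Yuan, 2026).

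For a prescribed $\lambda$, these works give sufficient conditions. We ask what the estimate (1.3) itself requires of $T$, and prove the following.

1. Let $X$ be reflexive and $T$ have locally closed graph. The local, nonanticipative form of (1.3) holds **if and only if** $T+\lambda I$ is metrically regular with a constant less than $1/\lambda$ for some equivalent, possibly asymmetric, norm (Theorem 3.1). So whenever some rule for selecting the iterates is stable, the Gauss-type rule for a suitable such norm converges locally and uniformly (Corollary 3.1).
2. This equivalence characterizes reflexive spaces (Example 4.1).
3. Let $X$ be reflexive. If, for an unbounded set of values of $\lambda$, the mapping $T+\lambda I$ is onto and (1.3) holds for all sequences with fixed $M$ and $L$, then $T$ is strongly accretive for an equivalent norm (Theorem 3.2 and Corollary 3.2). Up to renorming, the classical hypothesis is therefore necessary.
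4. Constant parameters do not suffice (Example 4.3). Even in finite dimensions, the theorem of Crandall and Liggett (1971) becomes false if resolvent products are only assumed to have a common Lipschitz constant $M>1$ (Example 4.4).

The idea of turning a stability bound into a norm is due to Feller (1953) for linear semigroups and to Rota and Strang (1960) for families of linear operators. Blanchini (1995) uses invariant sets in a similar way for uncertain linear control systems. For a smooth single-valued resolvent on $\mathbb R^n$, our criterion can be obtained by applying the Rota–Strang theorem to its Jacobians.

The nonlinear converse theorems known to us produce a metric or a Lyapunov function of two points rather than a norm (Meyers, 1967; Kobayashi & Tanaka, 2001; Angeli, 2002). We obtain a norm because *every* sequence of points of the graph is generated by (1.2) for suitable parameters. Stability then yields sets of differences that are invariant at all nearby points of the graph at once, and their support functions define the dual norm. The return from the dual space is the usual coderivative argument (Mordukhovich, 2006, Chapter 4), adapted to asymmetric norms.

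Section 2 collects the tools. Section 3 proves the characterizations and their consequences, Section 4 gives the counterexamples, and Section 5 concludes.

## 2. Notations and preliminary results

We write $\mathbb B_r(x)$ for a closed ball, $\mathbb B=\mathbb B_1(0)$, and $J_\lambda=(I+\lambda^{-1}T)^{-1}$. Thus (1.2) reads $x_{k+1}\in J_\lambda(x_k+y_k/\lambda)$. A *run* is a finite sequence $(x_k)$, together with parameters $(y_k)$, satisfying (1.2). An empty maximum is zero.

A functional $z^*$ is a *Fréchet normal* to a set $\Omega$ at $z\in\Omega$ if $\langle z^*,z'-z\rangle\le o(\|z'-z\|)$ for $z'\in\Omega$.

A mapping $F$ is *metrically regular* at $(\bar x,\bar y)\in\operatorname{gph}F$ with constant $\kappa$ if $d(x,F^{-1}(y))\le\kappa\,d(y,F(x))$ for $(x,y)$ near $(\bar x,\bar y)$. This is equivalent to the Lipschitz-like property of $F^{-1}$, with the same infimum of constants (Mordukhovich, 2006, Theorem 1.49).

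**Definition 2.1.** A *gauge* on $X$ is a sublinear function $N$ such that $c^{-1}\|u\|\le N(u)\le c\|u\|$ for some $c>0$ and all $u$. Its *polar* is $N^\circ(f)=\sup\{\langle f,u\rangle:N(u)\le1\}$.

An even gauge is an equivalent norm. Every subgradient $n\in\partial N(u)$ satisfies $N^\circ(n)\le1$, with equality when $u\ne0$.

**Lemma 2.1.** *Let $X$ be reflexive, and let $H$ be sublinear on $X^*$ with $\|f\|\le H(f)\le C\|f\|$. Then $H=N^\circ$ for a gauge $N$ with $N\le\|\cdot\|\le CN$. If $H$ is even, $N$ is a norm.*

*Proof.* Put $D=\{u\in X:\langle f,u\rangle\le H(f)\text{ for all }f\}$. Then $\mathbb B\subset D\subset C\mathbb B$. By the Hahn–Banach theorem and reflexivity, $H$ is the support function of $D$. Take for $N$ the Minkowski functional of $D$. ∎

We use Ekeland's principle and the fuzzy sum rule in the following forms (Mordukhovich, 2006, Theorems 2.26 and 2.33).

**Proposition 2.1.** *Let $\Omega$ be a closed subset of a reflexive space, $F\ge0$ a convex Lipschitz function on that space, and $\varepsilon>0$.*

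*(i) For each $z_0\in\Omega$ there is $z_1\in\Omega$ with $F(z_1)\le F(z_0)$ that minimizes $F+\varepsilon\|\cdot-z_1\|$ over $\Omega$.*

*(ii) If $z_1$ minimizes $F$ over $\Omega$, there are a point $z_2$ and a point $z_3\in\Omega$, both within $\varepsilon$ of $z_1$, such that some Fréchet normal to $\Omega$ at $z_3$ lies within $\varepsilon$ of $-\partial F(z_2)$.*

**Proposition 2.2** (James, 1964). *If $Y$ is not reflexive, there are bounded sequences $(e_j)_{j\ge1}\subset Y$ and $(f_i)_{i\ge1}\subset Y^*$ with $f_i(e_j)=1$ for $i\le j$ and $f_i(e_j)=0$ for $i>j$.*

**Definition 2.2.** The mapping $T$ is *accretive with modulus* $\mu\ge0$ for a norm $N$ if

$$N\big(w'-w+s(x'-x)\big)\ge(s+\mu)N(x'-x)\quad\text{for all }(x,w),(x',w')\in\operatorname{gph}T\tag{2.1}$$

and all $s>0$. It is *strongly accretive* if $\mu>0$. An accretive mapping is *m-accretive* if $T+sI$ is onto for some, equivalently every, $s>0$.

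**Proposition 2.3.** *Let $T$ be m-accretive.*

*(i) (Crandall & Liggett, 1971.) The limit $\lim_n(J_{n/t})^nx$ exists for all $t>0$ and $x\in\overline{\operatorname{dom}T}$.*

*(ii) (Reich & Shafrir, 1987.) If $T$ has a zero, then $J_\lambda^{k+1}x-J_\lambda^kx\to0$ for all $x$ and all $\lambda>0$.*

## 3. Stability and convergence analysis

Fix $\lambda>0$ and $(\bar x,\bar y)\in\operatorname{gph}T$, and put

$$G_r=\operatorname{gph}T\cap\big(\mathbb B_r(\bar x)\times\mathbb B_r(\bar y)\big).$$

A subproblem in (1.2) may have many solutions. As in the Lipschitz-like property, we therefore ask only that each run can be followed by some run for the perturbed data.

**Definition 3.1.** The method (1.2) is *stable at* $(\bar x,\bar y)$, with constants $M\ge1$ and $L>0$, if there are $\delta>0$ and a selection rule with the following property. Take any run with $x_k\in\mathbb B_\delta(\bar x)$ and $y_k\in\mathbb B_\delta(\bar y)$, and any data $x_0'\in\mathbb B_\delta(\bar x)$ and $y_k'\in\mathbb B_\delta(\bar y)$. Then the rule produces a run $(x_k')$ for these data that satisfies (1.3). The rule is *nonanticipative*: $x_{k+1}'$ depends only on $x_0'$, on $x_0,\dots,x_{k+1}$, and on $y_j,y_j'$ for $j\le k$.

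When the subproblems have unique solutions, nonanticipativity is automatic.

We also consider the Gauss-type method of Rashid et al. (2013) and Rashid (2018), with steps measured by a gauge $N$. Put $D_k=\{v:y\in\lambda_kv+T(x_k+v)\}$.

**Algorithm 3.1** (Gauss-type method for the gauge $N$).

1. Choose $\eta>1$, $\{\lambda_k\}\subset(0,\lambda]$ and $x_0\in X$. Put $k=0$.
2. If $0\in D_k$, stop.
3. Choose $v_k\in D_k$ with $N(v_k)\le\eta\inf_{v\in D_k}N(v)$.
4. Put $x_{k+1}=x_k+v_k$, increase $k$ by one, and return to Step 2.

Our criterion has a primal and a dual form. Let $(x,w)\in\operatorname{gph}T$ and $s\ge0$. The primal form asks, for a given $e\in X$, for a vector $v$ with

$$w+e\in sv+T(x+v),\qquad(s+\mu)N(v)\le N(e).\tag{3.1}$$

Its solvability for all $(x,w)\in G_r$ and $\|e\|\le r$ says that $(T+sI)^{-1}$ is Lipschitz-like with constant $1/(s+\mu)$ for $N$. For $s=\lambda$ and $\mu>0$, it says that $J_\lambda$ is a local set-valued contraction with factor $\lambda/(\lambda+\mu)$.

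The dual form is

$$(s+\mu)N^\circ(\zeta)\le N^\circ(s\zeta+\xi)\quad\text{for every Fréchet normal }(-\xi,\zeta)\text{ to }\operatorname{gph}T\text{ at }(x,w).\tag{3.2}$$

If (3.2) holds for $s=\lambda$, then it holds for all $s\in[0,\lambda]$, because

$$N^\circ(\lambda\zeta+\xi)\le(\lambda-s)N^\circ(\zeta)+N^\circ(s\zeta+\xi).\tag{3.3}$$

The first lemma constructs the gauge.

**Lemma 3.1.** *Let $X$ be reflexive, $G\subset\operatorname{gph}T$, $\mu\ge0$ and $C\ge1$. Suppose that for every small $t>0$ there is a set $E_t$, with $t\mathbb B\subset E_t\subset Ct\mathbb B$, that has the following property: for all $u\in E_t$ and $(x,w)\in G$, some $v\in E_t$ satisfies*

$$w+(\lambda+\mu)u\in\lambda v+T(x+v).\tag{3.4}$$

*Then there is a gauge $N$ with $N\le\|\cdot\|\le CN$ such that (3.2) holds on $G$ for all $s\in[0,\lambda]$. If the sets $E_t$ are symmetric, $N$ is a norm.*

*Proof.* Define

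$$H(f)=\limsup_{t\downarrow0}\frac1t\sup_{u\in E_t}\langle f,u\rangle,\qquad f\in X^*.$$

This function is sublinear and satisfies $\|f\|\le H(f)\le C\|f\|$. It is even if the sets $E_t$ are symmetric. Lemma 2.1 gives $N$ with $N^\circ=H$.

Let $(-\xi,\zeta)$ be a Fréchet normal at $(x,w)\in G$. For $u\in E_t$, choose $v$ as in (3.4). The point $(x+v,\;w+(\lambda+\mu)u-\lambda v)$ belongs to the graph and is at distance $O(t)$ from $(x,w)$. Hence, uniformly in $u\in E_t$,

$$(\lambda+\mu)\langle\zeta,u\rangle\le\langle\lambda\zeta+\xi,v\rangle+o(t)\le\sup_{v'\in E_t}\langle\lambda\zeta+\xi,v'\rangle+o(t).$$

Take the supremum over $u$, divide by $t$ and pass to the upper limit. This proves (3.2) for $s=\lambda$, and (3.3) gives the rest. ∎

The second lemma passes from the dual form to the primal one.

**Lemma 3.2.** *Let $X$ be reflexive, $N$ a gauge, $s\ge0$ and $-s<\nu<\mu$. Given $(x,w)\in\operatorname{gph}T$ and $e\in X$, put*

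$$\rho(x',w')=w+e-w'-s(x'-x),\qquad F(x',w')=N(\rho(x',w'))+(s+\nu)N(x'-x).$$

*Let $W\subset X\times X$ contain $\{F\le N(e)\}$ in its interior. Suppose that $\Omega=W\cap\operatorname{gph}T$ is closed and that (3.2) holds at every point of $\Omega$. Then (3.1) has a solution with $\nu$ in place of $\mu$.*

*Proof.* Note that $F(x,w)=N(e)$. For $\varepsilon>0$, Proposition 2.1(i) gives $z_1=(x_1,w_1)\in\Omega$ with $F(z_1)\le N(e)$ that minimizes $F+\varepsilon\|\cdot-z_1\|$ over $\Omega$. In particular, $z_1\in\operatorname{int}W$. If $\rho(z_1)=0$, then $v=x_1-x$ is the required solution.

Suppose that $\rho(z_1)\ne0$. Apply Proposition 2.1(ii) to $F+\varepsilon\|\cdot-z_1\|$, with a tolerance at most $\varepsilon$ and so small that $\rho(z_2)\ne0$ and $z_3\in\operatorname{int}W$. We obtain a Fréchet normal $(-\xi,\zeta)$ to $\operatorname{gph}T$ at $z_3$ within $2\varepsilon$ of $-\partial F(z_2)$.

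Every element of $-\partial F(z_2)$ has the form

$$\big(sn_1-(s+\nu)n_2,\ n_1\big),\qquad N^\circ(n_1)=1,\quad N^\circ(n_2)\le1.$$

Thus $\zeta=n_1+O(\varepsilon)$ and $s\zeta+\xi=(s+\nu)n_2+O(\varepsilon)$. Now (3.2) gives $s+\mu\le s+\nu+O(\varepsilon)$, with a constant depending only on $s$, $\mu$ and $N$. This is impossible for small $\varepsilon$. ∎

We can now prove the main result.

**Theorem 3.1.** *Let $X$ be reflexive, let $\operatorname{gph}T$ be locally closed at $(\bar x,\bar y)$, and let $\lambda>0$. The following are equivalent.*

*(a) The method (1.2) is stable at $(\bar x,\bar y)$.*

*(b) There are a gauge $N$ and $\mu,r>0$ such that (3.2) holds on $G_r$ for $s=\lambda$.*

*(c) There are a gauge $N$ and $\mu,r>0$ such that (3.1) is solvable for all $s\in[0,\lambda]$, $(x,w)\in G_r$ and $\|e\|\le r$.*

*(d) There are a gauge $N$ and $\mu,r>0$ such that (3.1) is solvable for $s=\lambda$ and all $(x,w)\in G_r$, $\|e\|\le r$.*

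*If (a) holds with constants $M$ and $L$, then every $\mu\in(0,1/L)$ can be used in (b)–(d).*

*Proof.* (a)⇒(b). Fix $\mu\in(0,1/L)$, put $C=M/(1-\mu L)$, and choose $r>0$ with $(1+2\lambda)r\le\delta/2$. Let $t>0$ satisfy $t\le\delta$ and $\mu Ct\le\delta/2$.

Take $u_0\in t\mathbb B$ and an arbitrary finite list $(x_1,w_1),\dots,(x_n,w_n)$ of points of $G_r$. Put

$$x_0=\bar x,\qquad y_k=w_{k+1}+\lambda(x_{k+1}-x_k).\tag{3.5}$$

This is a run, and $\|y_k-\bar y\|\le\delta/2$.

Start a second run at $x_0'=\bar x+u_0$. Having found $x_k'$, put

$$u_k=x_k'-x_k,\qquad y_k'=y_k+\mu u_k,$$

and let the selection rule choose $x_{k+1}'$. If $\|u_j\|\le Ct$ for $j\le k$, then the parameters $y'_0,\dots,y'_k$ lie in $\mathbb B_\delta(\bar y)$, and (1.3) gives

$$\|u_{k+1}\|\le Mt+L\mu Ct=Ct.$$

So the construction is well defined and $\|u_k\|\le Ct$ for all $k$. By (3.5), the inclusion (1.2) for the second run becomes

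$$w_{k+1}+(\lambda+\mu)u_k\in\lambda u_{k+1}+T(x_{k+1}+u_{k+1}).\tag{3.6}$$

Let $E_t$ be the set of all final vectors $u_n$ obtained in this way, with $n\ge0$. Then $t\mathbb B\subset E_t\subset Ct\mathbb B$. Since the rule is nonanticipative, appending any $(x,w)\in G_r$ to the list leaves $u_n$ unchanged. It produces $u_{n+1}\in E_t$ satisfying (3.6). Hence (3.4) holds, and Lemma 3.1 gives (b).

(b)⇒(c). Decrease $r$ so that $G_r$ is closed. By (3.3), condition (3.2) holds on $G_r$ for all $s\in[0,\lambda]$. Fix $\nu\in(0,\mu)$. In Lemma 3.2, the inequality $F(x',w')\le N(e)$ implies $N(x'-x)\le N(e)/\nu$ and $N(\rho(x',w'))\le N(e)$. Therefore

$$\|x'-x\|+\|w'-w\|\le c\|e\|,$$

with $c$ independent of $s\in[0,\lambda]$.

If $(1+c)r'<r$, the lemma applies with $W=\mathbb B_r(\bar x)\times\mathbb B_r(\bar y)$ to all $(x,w)\in G_{r'}$ and $\|e\|\le r'$. This proves (c) with constants $\nu$ and $r'$. Since $\nu<\mu$ was arbitrary, the last assertion of the theorem follows too.

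(c)⇒(d) is immediate.

(d)⇒(a). Given a run, put $w_{k+1}=y_k-\lambda(x_{k+1}-x_k)\in T(x_{k+1})$ and $u_0=x_0'-x_0$. Let $u_{k+1}$ solve (3.1) at $(x_{k+1},w_{k+1})$ with $s=\lambda$ and $e=\lambda u_k+y_k'-y_k$, one solution being fixed in advance for each triple $(x,w,e)$. Then $x_k'=x_k+u_k$ is a run for the perturbed data, selected nonanticipatively, and

$$(\lambda+\mu)N(u_{k+1})\le\lambda N(u_k)+N(y_k'-y_k).\tag{3.7}$$

By induction,

$$N(u_k)\le\Big(\frac{\lambda}{\lambda+\mu}\Big)^kN(u_0)+\frac1\mu\max_{j<k}N(y_j'-y_j).\tag{3.8}$$

For small $\delta$ we have $(x_{k+1},w_{k+1})\in G_r$, and (3.8) keeps $\|e\|\le r$ at every step. So the construction continues, and (3.8) implies (1.3). ∎

**Remark 3.1.** The case $s=0$ of (c) shows that stability implies metric regularity of $T$. Conversely, suppose that $T$ is metrically regular with constant $\kappa$ and that $\kappa\lambda<1/2$. The Lyusternik–Graves theorem bounds the modulus of $T+\lambda I$ by $\kappa/(1-\kappa\lambda)<1/\lambda$. The usual smallness assumption on $\lambda$ is thus a special case of (d), with $N=\|\cdot\|$.

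**Remark 3.2.** Asymmetric gauges cannot be avoided. Take $X=\mathbb R$, $\lambda=1$ and $T(x)=[-3x/2,\infty)$. At $(0,0)$, the inclusion in (3.1) means $v\ge-2e$, so (d) fails for every norm. But (d) holds with $N(u)=\max\{u,-4u\}$, $\mu=1$ and $v=\max\{0,-2e\}$.

**Corollary 3.1.** *Under the assumptions of Theorem 3.1, suppose that the method is stable at $(\bar x,\bar y)$. Take $N$ and $\mu$ from (c), let $1<\eta<1+\mu/\lambda$, and put $q=\eta\lambda/(\lambda+\mu)$. There are $\sigma,c>0$ such that, for all $x_0\in\mathbb B_\sigma(\bar x)$, $y\in\mathbb B_\sigma(\bar y)$ and $\{\lambda_k\}\subset(0,\lambda]$, Algorithm 3.1 is well defined. Every sequence that it generates either stops at a solution of (1.1) or converges to a solution $x^*$, with $\|x_k-x^*\|\le cq^k$.*

*Proof.* We may assume that $G_r$ is closed. The implied constants below do not depend on $\sigma$, $k$ or $\{\lambda_k\}$.

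Solve (3.1) at $(\bar x,\bar y)$ with $s=\lambda_0$ and $e=y-\bar y+\lambda_0(x_0-\bar x)$. Then $\bar x+v-x_0\in D_0$, so any admissible $v_0$ satisfies $N(v_0)=O(\sigma)$.

For $k\ge1$, put $e_k=\lambda_{k-1}v_{k-1}$, so that $y-e_k\in T(x_k)$. While $(x_k,y-e_k)\in G_r$ and $\|e_k\|\le r$, condition (c) shows that $D_k\ne\emptyset$ and

$$N(v_k)\le\frac{\eta N(e_k)}{\lambda_k+\mu}.$$

Consequently $N(e_{k+1})\le qN(e_k)$ and $N(v_k)\le\eta N(e_k)/\mu$. Thus $e_k$ and $v_k$ are $O(\sigma q^k)$, and $x_k-\bar x=O(\sigma)$. For small $\sigma$ the induction continues.

Step 3 is always possible. Indeed $\eta>1$, and if $\inf_{D_k}N=0$, then closedness of $G_r$ gives $0\in D_k$. Finally, the steps are summable at the stated rate, and the limit solves (1.1) because $G_r$ is closed. ∎

We turn to global stability.

**Theorem 3.2.** *Let $X$ be reflexive, let $\Lambda\subset(0,\infty)$ be nonempty, and suppose that $T+\lambda I$ is onto for every $\lambda\in\Lambda$.*

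*(i) Let $M\ge1$. The estimate*

$$\|x_k'-x_k\|\le M\|x_0'-x_0\|\tag{3.9}$$

*holds for every $\lambda\in\Lambda$ and all pairs of runs with the same parameter sequence if and only if there is a norm $N$, with $N\le\|\cdot\|\le MN$, for which (2.1) holds with $\mu=0$ and all $s\in\Lambda$.*

*(ii) There are $M,L$ such that (1.3) holds for every $\lambda\in\Lambda$ and all pairs of runs if and only if there are an equivalent norm $N$ and $\mu>0$ for which (2.1) holds for all $s\in\Lambda$.*

*Proof.* For any two runs, (2.1) with $s=\lambda$ gives (3.7), where $u_k=x_k'-x_k$. This proves sufficiency in both parts.

For necessity, take $\mu=0$ and $C=M$ in (i). In (ii), take $0<\mu<1/L$ and $C=M/(1-\mu L)$. Runs of one step show that $J_\lambda$ is single-valued and Lipschitz on $X$ for $\lambda\in\Lambda$. In particular, $\operatorname{gph}T$ is closed.

Fix $\lambda\in\Lambda$. Let $E_t$ consist of the final differences $x_n'-x_n$ of all pairs of runs with

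$$\|x_0'-x_0\|\le t,\qquad y_k'-y_k=\mu(x_k'-x_k)\quad(k<n).$$

This set is symmetric. The induction used for Theorem 3.1 gives $t\mathbb B\subset E_t\subset Ct\mathbb B$.

Given $(x,w)\in\operatorname{gph}T$, extend the first run by $x_{n+1}=x$ and $y_n=w+\lambda(x-x_n)$. Surjectivity allows us to extend the second run with the prescribed $y_n'$. Hence (3.4) holds with $G=\operatorname{gph}T$. Lemma 3.1 provides a norm $N_\lambda$ that satisfies (3.2) for all $s\in[0,\lambda]$.

Choose a nondecreasing sequence $(\lambda_i)$ in $\Lambda$ whose terms are eventually at least any given element of $\Lambda$. By Lemma 2.1, the function $\limsup_iN_{\lambda_i}^\circ$ is the polar of a norm $N$ with $N\le\|\cdot\|\le CN$. This norm satisfies (3.2) on the whole graph for every $s\in\Lambda$.

Now take $s\in\Lambda$ and $(x,w),(x',w')\in\operatorname{gph}T$. Apply Lemma 3.2 with $W=X\times X$ and $e=w'-w+s(x'-x)$. Since $J_s$ is single-valued, the resulting vector is $v=x'-x$. Letting $\nu\uparrow\mu$ gives (2.1). ∎

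**Corollary 3.2.** *In Theorem 3.2, let $\Lambda$ be unbounded. If the estimate in (i) holds, $T$ is m-accretive for an equivalent norm. If the estimate in (ii) holds, $T$ is m-accretive and strongly accretive for an equivalent norm. In either case:*

*(a) the limit $\lim_n(J_{n/t})^nx$ exists for all $t>0$ and $x\in\overline{\operatorname{dom}T}$;*

*(b) for every $\lambda>0$ and every constant parameter $y$ in the range of $T$, the iterates (1.2) satisfy $d(y,T(x_k))\to0$. They converge to a solution if $\dim X<\infty$.*

*Proof.* By the triangle inequality, (2.1) passes from any $s$ to all smaller ones. This proves accretivity, and (a) is Proposition 2.3(i).

Proposition 2.3(ii), applied to $T-y$, gives $d(y,T(x_{k+1}))\le\lambda\|x_{k+1}-x_k\|\to0$. The $N$-distance from $x_k$ to each solution is nonincreasing. In finite dimensions there is therefore a cluster point. It is a solution, and the whole sequence converges to it. ∎

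Every map is a resolvent, so we also obtain a converse to Banach's contraction principle in which the new metric is a norm.

**Corollary 3.3.** *Let $X$ be reflexive and $\Phi:X\to X$. All pairs of sequences $x_{k+1}=\Phi(x_k+y_k)$ satisfy (1.3), for some fixed $M$ and $L$, if and only if $\Phi$ is a strict contraction for an equivalent norm.*

*Proof.* Apply Theorem 3.2(ii) to $T=\Phi^{-1}-I$ and $\Lambda=\{1\}$. ∎

**Remark 3.3.** The norm in Corollary 3.2 need not come from an inner product. The map $T(a,b)=(a,b)-\max\{a,b\}(1,1)$ is m-accretive for the maximum norm and vanishes on the diagonal. If it were monotone for an inner product, all its values would be orthogonal to $(1,1)$. But these values span $\mathbb R^2$.

## 4. Examples

The first two examples concern reflexivity. The last two concern the need for step-dependent parameters.

**Example 4.1.** *On every nonreflexive Banach space there is a mapping $T$ with closed graph for which, with $\lambda=1$ and $(\bar x,\bar y)=(0,0)$, condition (a) of Theorem 3.1 holds and condition (d) fails.*

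*Solution.* Write $X=\mathbb R\oplus Y$, where $Y$ is not reflexive, and take $e_j,f_i$ from Proposition 2.2. Let $Z$ be the closed span of the $e_j$, and put $g_i=f_1-f_{i+1}$. Then $g_i(e_j)=0$ for $i<j$, and $g_i(z)\to f_1(z)$ for $z\in Z$.

The function

$$\varphi(z)=\sup_i\min\{|g_i(z)|,1/i\}$$

is Lipschitz on $Y$, say with constant $c$. It satisfies

$$|\varphi(z+te_j)-\varphi(z)|\le\frac1j\quad(z\in Y,\ t\in\mathbb R),\qquad\liminf_{t\downarrow0}\frac{\varphi(tz)}t\ge|f_1(z)|\quad(z\in Z).\tag{4.1}$$

Define

$$J(a,z)=\{\varphi(z)\}\times\{z'\in Z:f_1(z')=a\},\qquad T=J^{-1}-I.$$

The graph of $T$ is closed and contains $(0,0)$, and $J_1=J$.

To follow a given run, write $x_k'-x_k=(\sigma_k,\omega_k)$ and $y_k'-y_k=(\alpha_k,\beta_k)$, and put $\tau_k=\sigma_k+\alpha_k$. The number $\sigma_{k+1}$ is determined by the iteration. If $\tau_k=0$, choose $\omega_{k+1}=0$. Otherwise choose $\omega_{k+1}=\tau_ke_j$, where $j$ is the least index with $1/j\le|\tau_k|/2$.

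This rule is nonanticipative and produces a run. By (4.1),

$$|\sigma_1|\le c(\|\omega_0\|+\|\beta_0\|),\qquad|\sigma_{k+2}|\le\tfrac12(|\sigma_k|+|\alpha_k|)+c\|\beta_{k+1}\|.$$

Since $(e_j)$ is bounded, (1.3) follows. Thus (a) holds.

Suppose that (d) holds, and put $q=1/(1+\mu)$. On $\mathbb R\times Z$ define $m(a,z)=|a|+|f_1(z)|$. Let $b\in(0,\infty)$ be the least constant with $m\le bN$ there.

For $u=(a,z)\in\mathbb R\times Z$ and small $t>0$, condition (d) gives $v\in J(tu)$ with $N(v)\le qtN(u)$. Hence

$$\varphi(tz)+t|a|=m(v)\le bqtN(u).$$

By (4.1), $m(u)\le bqN(u)$. This contradicts the choice of $b$. ∎

**Example 4.2.** *On $\mathbb R\oplus_1L^1(\mathbb R)$ there is a mapping that satisfies the surjectivity assumption and the estimate (3.9) of Theorem 3.2 with $\Lambda=\{1,2,\dots\}$, but is not accretive for any norm.*

*Solution.* Put $\gamma(a)=\mathbf 1_{[0,a]}$ for $a\ge0$ and $\gamma(a)=-\mathbf 1_{[a,0]}$ for $a<0$. Let $\varphi(p)=\int\sin(2\pi p)$, and define

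$$T(a,\gamma(a))=\{(\varphi(p),p):p\in L^1\},$$

with $T$ empty elsewhere. Then $(a,\gamma(a))\in J_\lambda(b,f)$ exactly when

$$a+\lambda^{-1}\varphi\big(\lambda f-\lambda\gamma(a)\big)=b.\tag{4.2}$$

Adding an integer-valued function to $p$ does not change $\varphi(p)$. For integer $\lambda$, the unique solution of (4.2) is therefore $a=b-\lambda^{-1}\varphi(\lambda f)$, and $J_\lambda$ is $4\pi$-Lipschitz. For the same reason, $a_{k+1}-a_k$ depends only on $y_k$ when $k\ge1$. Since $\gamma$ is an isometry, (3.9) holds with $M=4\pi$.

On the other hand, some $\lambda\in(1/4,1/2)$ satisfies $\sin(2\pi\lambda)=\lambda$. For this $\lambda$, every $a$ solves (4.2) with $(b,f)=(0,0)$. The resolvents of an accretive mapping cannot be multivalued. ∎

**Example 4.3.** *On $\mathbb R^3$ let $T(x)=x-3g(x)$, where*

$$g(a,b,c)=\big(\min\{|b|,c_+\},\ \min\{|a|,c_-\},\ 0\big),\qquad c_\pm=\max\{\pm c,0\}.$$

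*Then (1.3) holds for all $\lambda>0$ and all constant parameters $y,y'$, with fixed $M$ and $L$. Nevertheless, the method is not stable at $(0,0)$ for any $\lambda\ge2$.*

*Solution.* Use the maximum norm and put $\theta=\lambda/(1+\lambda)$. The iteration is

$$x_{k+1}=\theta x_k+(1-\theta)\big(y+3g(x_{k+1})\big).$$

It is uniquely solvable, since the system is triangular once $c_{k+1}$ is known.

Write $\Delta$ for differences between two runs, and put $D=\max\{\|\Delta x_0\|,\|\Delta y\|\}$. Then $|\Delta c_k|\le D$. When $c_{k+1}\ge0$,

$$|\Delta b_{k+1}|\le\max\{|\Delta b_k|,4D\},\qquad|\Delta a_{k+1}|\le\max\{|\Delta a_k|,\,4D,\,D+3|\Delta b_{k+1}|\}.$$

When $c_{k+1}\le0$, the roles of $a$ and $b$ are exchanged. So a bound $B\ge D$ on $\|\Delta x_k\|$ grows to at most $13B$ over a stretch on which $c_{k+1}$ keeps its sign. The sequence $(c_k)$ is monotone, so there are at most two stretches. Hence $M=L=169$ will do.

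The map $T$ is linear on each of the open sets $\{0<b<c\}$ and $\{0<a<-c\}$, and both sets accumulate at the origin. The resolvents $B_1,B_2$ of these two linear maps send $u=(1,1,0)$ to $\theta(1+\beta,1,0)$ and $\theta(1,1+\beta,0)$, where $\beta=3/(1+\lambda)$.

If the method were stable, Theorem 3.1(d) would give $N(B_iu)<N(u)$ for $i=1,2$. Convexity of $N$ would then imply $\theta(1+\beta/2)<1$, which is false for $\lambda\ge2$. ∎

For a densely defined linear operator, a uniform bound on the powers of the resolvents implies convergence of the exponential formula. This is part of the Hille–Yosida theorem in the form due to Feller, Miyadera and Phillips. For linear $T$ the parameters cancel in (3.9), so Corollary 3.2(a) is a nonlinear extension of that statement in reflexive spaces. The last example shows that the literal extension, without parameters, is false.

**Example 4.4.** *For every $M>1$ there are a norm on $\mathbb R^{11}$ and a mapping $T$ with closed graph and $0\in\operatorname{dom}T$ that have the following properties. All resolvents are single-valued and everywhere defined. Every product $J_{\lambda_n}\cdots J_{\lambda_1}$ is $M$-Lipschitz. The sequence $(J_n)^n0$ does not converge.*

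*Solution.* We build a variable $r$ that settles at a value comparable to the step length $h=1/\lambda$. Another variable $z$ then moves at a speed that is periodic in $\log h$.

*Step 1: the mapping.* Put $\chi(t)=\sqrt{8/9}\cos^2(\pi t/3)$ for $|t|\le3/2$, and $\chi(t)=0$ otherwise. Then $\chi$ is $C^1$ and $\sum_{j\in\mathbb Z}\chi(t-j)^2=1$. Let $\chi_j(r)=\chi(\log_2r-j)$ for $r>0$, and $\chi_j(r)=0$ for $r\le0$. With $\mathbf e_0,\dots,\mathbf e_3$ the standard basis of $\mathbb C^4$, define

$$P(t,r)=\sum_{j\in\mathbb Z}2^j\chi_j(r)\exp(\mathrm i2^{-j}t)\,\mathbf e_{j\bmod4}.$$

At most three consecutive terms are nonzero, and they have $2^j\le3r$. So $|P(t,r)|\le3r_+$, and $P$ has bounded derivatives for $r>0$. Thus $P$ is Lipschitz on $\mathbb R^2$.

For $q=(q_0,\dots,q_3)\in\mathbb C^4$, let $\psi(q)$ be the projection of $18-20|q|^2$ onto $[-1,1]$, and put $\varphi(q)=(1-|\psi(q)|)|q_0|^2$. Then $|\psi(q)|<1$ exactly when $0.85<|q|^2<0.95$.

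Let $\ell\ge1$ be a common Lipschitz constant of $P$, $\psi$ and $\varphi$. Let $0<\varepsilon\le\min\{1/20,1/(2\ell^2)\}$. On $\mathbb R\times\mathbb R\times\mathbb C^4\times\mathbb R=\mathbb R^{11}$ define

$$T(t,r,p,z)=\{-(1,\varepsilon\psi(q),q,\varphi(q)):q\in\mathbb C^4\}$$

on $\Gamma=\{p=P(t,r)\}$, and let $T$ be empty elsewhere. The graph is closed, and $0\in\Gamma$.

A proximal step of length $h$, with parameter zero, leads to the point of $\Gamma$ given by

$$t'=t+h,\quad r'=r+\varepsilon h\psi(q),\quad z'=z+h\varphi(q),\quad q=\frac{P(t+h,r')-p}{h}.\tag{4.3}$$

The equation for $r'$ is a fixed point equation with contraction factor $\varepsilon\ell^2\le1/2$, so it has a unique solution. For two starting points, (4.3) gives

$$h|\Delta q|\le2\ell(|\Delta t|+|\Delta r|+|\Delta p|).\tag{4.4}$$

*Step 2: steps that start on $\Gamma$.* If $r\le h/10$, then $|q|\le3/4$, so $\psi(q)=1$ and $\varphi(q)=0$.

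If $r\ge h/10$, then $1/2\le r'/r\le3/2$. In each residue class modulo 4, at most one index $j$ has $\chi_j(r)$ or $\chi_j(r')$ nonzero. Put $S(u)=4u^{-2}\sin^2(u/2)$. Then

$$|q|^2=Q_h(r,r'):=\sum_j\Big[\frac{4^j}{h^2}\big(\chi_j(r')-\chi_j(r)\big)^2+\chi_j(r)\chi_j(r')S(2^{-j}h)\Big],\tag{4.5}$$

and $|q_i|^2$ is the same sum restricted to $j\equiv i\pmod4$.

In both cases $\psi(q)$ and $\varphi(q)$ do not depend on $t$. The step therefore has the form

$$t'=t+h,\qquad r'=R_h(r),\qquad z'=z+Z_h(r).$$

By (4.4), $R_h$ is Lipschitz and $Z_h$ is $2\ell^2$-Lipschitz.

*Step 3: monotonicity of $Q_h$.* We claim that there are $c_1,c_2>0$ such that, for all small $\varepsilon$,

$$c_1\le h\,\partial_iQ_h(r,r')\le c_2\qquad(i=1,2)\tag{4.6}$$

whenever $r\ge h/10$, $|r'-r|\le\varepsilon h$ and $0.85\le Q_h(r,r')\le0.95$.

Since $Q_{2h}(2r,2r')=Q_h(r,r')$, we may assume that $1\le h\le2$. As $r\to\infty$ with $|r'-r|\le h/20$, the second terms in (4.5) have a sum tending to $1$. So the triples $(h,r,r')$ in question lie in a fixed compact set. By continuity, it suffices to prove that both partial derivatives are positive when $r'=r$. By symmetry, each of them then equals $\frac12\frac{d}{dr}Q_h(r,r)$.

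Choose $j$ with $|\log_2r-j|\le1/2$, and write $b_i=\chi_i^2$ and $S_i=S(2^{-i}h)$. Only the indices $j-1,j,j+1$ contribute to $Q_h(r,r)=\sum_i b_i(r)S_i$ and to its derivative.

We have $S(u)\le8/\pi^2<0.85$ for $u\ge\pi/2$. Hence $2^{-j-1}h<\pi/2$, and so $2^{-j+1}h<2\pi$. Since $S$ decreases strictly on $(0,2\pi)$, we get $S_{j-1}<S_j<S_{j+1}$. Using $\sum_i b_i=1$, we obtain

$$\frac d{dr}Q_h(r,r)=b_{j+1}'(r)(S_{j+1}-S_j)-b_{j-1}'(r)(S_j-S_{j-1}).$$

Here $b_{j+1}'(r)\ge0\ge b_{j-1}'(r)$, and these two derivatives do not both vanish. This proves the claim.

*Step 4: the Lipschitz bound.* Almost everywhere on the set of $r$ where $|\psi(q)|=1$, we have $R_h'=1$ and $Z_h'=0$. On the complementary open set, differentiation of (4.3) gives, for small $\varepsilon$,

$$R_h'=\frac{1-20\varepsilon h\,\partial_1Q_h}{1+20\varepsilon h\,\partial_2Q_h}\in[0,\,1-20c_1\varepsilon].$$

Put $\omega=10c_1\varepsilon/\ell^2$. Then $R_h$ is nondecreasing and $|R_h'|+\omega|Z_h'|\le1$ almost everywhere. Therefore no step on $\Gamma$, of any length, increases the distance

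$$d=|\Delta t|+|\Delta r|+\omega|\Delta z|.$$

Give $\mathbb R^{11}$ the norm $|t|+|r|+\sqrt\varepsilon\,|p|+\omega|z|$. By (4.3) and (4.4), after the first step $d$ is at most $1+O(\sqrt\varepsilon)$ times the norm of the initial difference. On $\Gamma$, the norm of a difference is at most $(1+\ell\sqrt\varepsilon)d$. So every product of resolvents is $M$-Lipschitz if $\varepsilon$ is small enough.

*Step 5: divergence.* Start at the origin with $h=1$, and denote the successive values of $r$ and $q$ by $r_k$ and $q^k$. The function $R_1$ is continuous and nondecreasing, $R_1(0)>0$, and $R_1(r)=r-\varepsilon$ for large $r$. Hence $r_k$ increases to a fixed point $r_*>1/10$.

It follows that $\psi(q^k)\to0$ and, by (4.5),

$$|q_i^k|^2\longrightarrow m_i:=\sum_{j\equiv i\ (\mathrm{mod}\ 4)}\chi_j(r_*)^2S(2^{-j}),\qquad i=0,1,2,3.$$

These four numbers have sum $0.9$. At least one of them vanishes, because at most three $\chi_j(r_*)$ are nonzero. So they are not all equal.

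Halving $t$ and $r$ halves $P$ and permutes its coordinates cyclically. For $h=2^{-l}$, the successive values of $r$ are therefore $2^{-l}r_k$, and the coordinate $q_0$ at step $k$ equals $q^k_{l\bmod4}$. The $z$-coordinate of $(J_{2^l})^{2^l}0$ is thus

$$2^{-l}\sum_{k<2^l}\big(1-|\psi(q^k)|\big)\,|q^k_{l\bmod4}|^2.$$

This tends to $m_i$ as $l\to\infty$ with $l\equiv i\pmod4$. Hence $(J_n)^n0$ does not converge. ∎

## 5. Concluding remarks

For mappings with locally closed graph on a reflexive space, we have found a necessary and sufficient condition for local stability of the proximal point method under step-dependent perturbations: the resolvent must be a contraction for some gauge. The same gauge makes the Gauss-type method converge locally and uniformly. If the subproblems are always solvable, and stability holds for all runs and uniformly for arbitrarily large $\lambda$, the mapping is accretive after renorming. The examples show that neither reflexivity nor the variation of the parameter can be dropped.

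We have not treated selection rules that know the future parameters. We also do not know whether, in a nonreflexive space, everywhere defined resolvents satisfying (3.9) for all $\lambda>0$ and all parameter sequences must have a convergent exponential formula.
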